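# Beating the halving algorithm is **PSPACE**-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Schaefer showed in 2000 that a learner who makes the fewest possible mistakes on every concept class given by a circuit is **PSPACE**-hard, because such a learner reveals the K-dimension (Littlestone dimension). We ask what happens if the dimension is known and the learner need not be optimal. Under randomized reductions hardness persists almost up to the bound of the halving algorithm: every learner making at most $\mathrm{poly}(K)\,|C|^{1-\varepsilon}$ mistakes on circuits $C$ of known dimension $K$ is **PSPACE**-hard. It follows that a polynomial time learner with such a bound on all circuits exists if and only if $\mathbf P=\mathbf{PSPACE}$. Under deterministic reductions, with the dimension known, there is a sharp threshold at twice the optimal number of mistakes.

## 1 Introduction

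Littlestone's paper on mistake-bound learning [12] analyzes two general learners. The halving algorithm follows the majority of the concepts still consistent with the teacher's answers, and errs at most $\log|\mathcal C|$ times on a class $\mathcal C$. The standard optimal algorithm errs at most $K(\mathcal C)$ times, where $K$ is the K-dimension, today usually called the Littlestone dimension.

For classes given by circuits the two have very different complexity. Halving can be carried out in the polynomial hierarchy, at the price of a constant factor in the mistakes [4, 21]. Optimal learning is **PSPACE**-hard: Schaefer [17] proved that deciding the K-dimension is **PSPACE**-complete, and Frances and Litman [6] had shown that an optimal learner can be used to compute it.

Schaefer also noted that additive approximations of the dimension remain hard. His result on learners, however, needs exact optimality, and it derives the hardness of learning from the hardness of a number. Is a learner still hard if that number is known and many more mistakes are allowed?

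We show that it is. Improving on the halving bound by any polynomial factor, even on classes of small and known dimension, is **PSPACE**-hard under randomized reductions. The randomness cannot be removed unless the polynomial hierarchy collapses. With the dimension known, deterministic reductions reach every approximation ratio below two, but not two itself.

The closest earlier results are the following. One-way functions make mistake-bound learning hard for polynomial time [3], but such arguments do not reach beyond the polynomial hierarchy. Blanc, Koch, Strassle and Tan [2] use worst-case assumptions, for classes of dimension one enumerated with an **NP** oracle. They exclude logarithmically many mistakes if $\mathbf{RP}\ne\mathbf{NP}$, and polynomially many under exponential time hypotheses. Kozachinskiy and Steifer [11] prove bounds exponential in $K$ for learners that see the class only through a consistency oracle. Hardness of approximating the dimension of a matrix is studied in [14, 15]. Mossel and Umans [16] found a threshold at factor two for a different task, approximating the VC dimension of a circuit.

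Our proof borrows the arithmetization behind $\mathbf{IP}=\mathbf{PSPACE}$ [13, 18, 19], including the merging of claims along a curve. It also borrows the level-by-level reconstruction of a hard function from Impagliazzo and Wigderson [9] and Trevisan and Vadhan [23], which has been applied to learners [5, 10] and to random strings [1]. The applications to learners assume that the hard function lies in the concept class. Our task is to do without that assumption while keeping the dimension far below the size of the circuit.

## 2 PREDICTION

A circuit $C$ with $l+m$ inputs defines the concepts $\{x\in\{0,1\}^m: C(i,x)=1\}$ for $i\in\{0,1\}^l$. Its size $|C|$ counts all gates, inputs included. A *history* is a finite sequence of points with labels $0$ or $1$. It is *realizable* if some concept agrees with it. The *K-dimension* of a class is the largest depth of a complete binary tree, with points at its inner nodes, in which every branch is a realizable history. We write $K(C)$ for the dimension of the class defined by $C$, so $K(C)\le l\le |C|$. Logarithms are binary.

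We use two facts from [12]. Suppose that $\mathcal V\neq\emptyset$ is the class of concepts agreeing with the history so far. Then every learner can be forced to make $K(\mathcal V)$ further mistakes. The *standard optimal algorithm* (SOA), which predicts the label leaving a subclass of larger dimension, makes no more than that.

**Definition 2.1** *A* learner *is an oracle $L$ that returns a bit $L(C,H,x)$ for every circuit $C$, history $H$ and point $x$. It makes a* mistake *at step $i$ of a history $(x_1,y_1),(x_2,y_2),\ldots$ if its answer for $x_i$, given the first $i-1$ pairs, is not $y_i$. It has* mistake bound *$M(C)$ on a family $\mathcal F$ of circuits if, for every $C\in\mathcal F$, it makes at most $M(C)$ mistakes on every realizable history. The family has* known dimension *if membership in $\mathcal F$, and $K(C)$ for $C\in\mathcal F$, can be computed in polynomial time.*

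For example, change the answer of the SOA to any one query. The resulting learner has mistake bound $K(C)+1$. Thus no fixed query to a nearly optimal learner can be trusted, whereas the reduction of Frances and Litman relies on a single answer.

The problem we study is the following.

PREDICTION (for a family $\mathcal F$ and a bound $M$)

*Instance:* A circuit $C$, a history $H$, and a point $x$.

*Answer:* The bit $L(C,H,x)$, where $L$ is an arbitrary but fixed learner with mistake bound $M$ on $\mathcal F$.

These are our results.

**Theorem 2.2** *For all $c\ge1$ and $0<\varepsilon<1$ there is a family $\mathcal F$ of known dimension such that $\mathbf{PSPACE}\subseteq\mathbf{BPP}^L$ for every learner $L$ with mistake bound $O\big((1+K(C))^c\,|C|^{1-\varepsilon}\big)$ on $\mathcal F$.*

**Theorem 2.3**

1. *There is a family of known dimension such that $\mathbf{PSPACE}\subseteq\mathbf P^L$ for every $\alpha<2$ and every learner $L$ with mistake bound $\alpha K(C)$ on it.*
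2. *Let $\mathcal F$ be any family of known dimension. If $A\in\mathbf P^L$ for every learner $L$ with mistake bound $2K(C)$ on $\mathcal F$, then $A\in\mathbf{\Sigma_2^p}\cap\mathbf{\Pi_2^p}$.*

The exponent in Theorem 2.2 is best possible unless $\mathbf{PH}=\mathbf{PSPACE}$. A learner in the polynomial hierarchy can estimate, within a factor of two, how many consistent indices give each label [21]. If it follows the larger estimate, every mistake removes at least a fifth of the consistent indices, so it makes $O(|C|)$ mistakes.

For efficient learners we obtain an equivalence.

**Corollary 2.4** *Fix $c$ and $\varepsilon$ as above. A polynomial time learner with mistake bound $O\big((1+K(C))^c\,|C|^{1-\varepsilon}\big)$ on all circuits exists if and only if $\mathbf P=\mathbf{PSPACE}$.*

**Proof** The SOA runs in polynomial space [17], which gives one direction. Conversely, such a learner gives $\mathbf{PSPACE}=\mathbf{BPP}$ by Theorem 2.2.

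We remove the randomness by the diagonalization of [10]. For $s\ge m$, the functions on $m$ bits with circuits of size at most $s$ form a class defined by a circuit of size $\mathrm{poly}(s)$. The learner makes at most $s^b$ mistakes on it, for a constant $b$. Let $s=\lfloor 2^{m/(2b)}\rfloor$, present all $2^m$ points in order, and contradict every prediction. This produces a truth table in time $2^{O(m)}$. For all large $m$ it lies outside the class, since $2^m>s^b$. A language in $\mathbf E$ that requires circuits of size $2^{\Omega(m)}$ at all large lengths implies $\mathbf P=\mathbf{BPP}$ [8]. ♢

## 3 PREDICTION is hard for PSPACE

Our concepts are long words in which blocks of text are announced before they appear. Each announcement is masked with values of a hard polynomial. A circuit cannot check the masks, but it can ensure that nearly every block comes from a short list determined by the earlier text. This makes the dimension small. A learner who makes few mistakes must then see through the masks.

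Two combinatorial lemmas come first.

**Lemma 3.1 (Padding)** *If $K(\mathcal C)<k$ and $V$ is a set of $k$ new points, then $K(\mathcal C\cup\mathcal P(V))=k$.*

**Proof** The power set gives the lower bound. For the upper bound answer $0$ until the first mistake. If that point lies in $V$, only $k-1$ labels remain unknown. Otherwise the concept lies in $\mathcal C$, and at most $k-1$ further mistakes are needed. ♢

A *word* is a sequence of $D$ *letters*, which are bit strings of prescribed and possibly different lengths. A prefix always consists of whole letters. Let $\mathrm{pre}_a(W)$ be the set of nonempty prefixes of $W$ with at most $a$ letters. For a set $S$ of words of one format, let $\mathrm{Pre}(S)$ be the class consisting of $\emptyset$ and all $\mathrm{pre}_a(W)$ with $W\in S$ and $a\le D$.

A *guesser* is any function, efficient or not, that proposes the next letter after a prefix. Let $E(S)$ be the least number such that some guesser is wrong at most that often along every word of $S$.

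**Lemma 3.2 (Prefixes)** $K(\mathrm{Pre}(S))\le (E(S)+1)(1+\log(D+1))$.

**Proof** The learner keeps a known prefix $v$ of the target word, initially empty, and lets the best guesser complete it to a word $v^*$. On the prefixes of $v^*$ the target concept is one of $D+1$ initial segments. The learner handles these points by halving, with at most $\log(D+1)$ mistakes, and answers $0$ on all other points.

If such a $0$ is wrong, the point becomes the new $v$ and the learner starts afresh. The new $v$ extends the old one and departs from $v^*$, so it contains a further error of the guesser. There are therefore at most $E(S)$ restarts. ♢

Let $\Psi$ be a closed prenex quantified Boolean formula of length at most $n$, with variables among $x_1,\dots,x_n$. Throughout, $n$ is sufficiently large. Following Shen [19] we define polynomials $P_0,\dots,P_r\in\mathbb F_2[x_1,\dots,x_n]$. The first is obtained from the quantifier-free part of $\Psi$ by writing $1+a$, $ab$ and $a+b+ab$ for negation, conjunction and disjunction. Each later one has the form

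$$P_e(z)=\varphi_e\big(P_{e-1}(z^{[0]}),\,P_{e-1}(z^{[1]}),\,z\big). \tag{1}$$

Here $z^{[\beta]}$ is $z$ with one coordinate $\iota$, depending on $e$, set to $\beta$. The operation $\varphi_e(a,b,z)$ is $ab$ for a universal quantifier, $a+b+ab$ for an existential quantifier, and $(1+z_\iota)a+z_\iota b$ for making the polynomial linear in $x_\iota$. We take the quantifiers from the inside out, and linearize all variables before each of them. Then $r\le 2n^2$, all total degrees are at most $d:=2n$, and $P_r$ is the constant truth value of $\Psi$.

Fix a level $1\le j\le r$, a number of rounds $t\ge n$, a block length $\ell$, and a power of two $q\ge\max\{d^2\ell,2dt\}$. Let $F=\mathbb F_q(\theta)$ have degree $d\ell$ over $\mathbb F_q$. We identify a *block* $b\in\{0,1\}^\ell$ with $\sum_a b_a\theta^{a-1}\in F$. Fix distinct $\mu_{s,\beta}\in\mathbb F_q$ for $1\le s\le t$ and $\beta\in\{0,1\}$. A *claim of level $e$* is a pair $(z,v)\in F^n\times F$. It is *true* if $P_e(z)=v$.

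An *audit* has $t$ rounds. Each round consists of polynomials $R_1,\dots,R_j\in F[Y]$ of degree less than $2dt$, then a block $b$, and then an *incoming* claim of level $j$. Round $i$ records the incoming claim, and for each $e=1,\dots,j$ it does the following.

- Let $(z_s,v_s)$, for $s<i$, be the claims of level $e$ recorded in the earlier rounds. Let $\Gamma_e\in F[Y]^n$ be the curve of degree less than $2t$ whose value at $\mu_{s,\beta}$ is $z_s^{[\beta]}$ for $s<i$ and $0$ for $s\ge i$.
- Test that $v_s=\varphi_e(R_e(\mu_{s,0}),R_e(\mu_{s,1}),z_s)$ for all $s<i$.
- Record the claim $(\Gamma_e(b),R_e(b))$ of level $e-1$.

The audit is *valid* if all tests succeed and all claims of level $0$ are true. It is *honest* if all incoming claims are true and $R_e=P_{e-1}\circ\Gamma_e$ throughout. By (1), an honest audit is valid whatever its blocks are.

In contrast to the usual interactive proof, an audit never discards a claim. A false claim must therefore be defended in every later round.

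**Lemma 3.3 (Audits)** *To each round one can assign a list of fewer than $2dt$ blocks, depending only on its polynomials and on the earlier rounds, with the following property. In a valid audit, at most $j-1$ of the rounds after the first false incoming claim have a block outside their list.*

**Proof** Let $e$ be the least level of a false claim recorded before the round. If $e$ exists, $e\ge1$ and $R_e\ne P_{e-1}\circ\Gamma_e$, list the blocks that are roots of the difference, which has degree less than $2dt$. Otherwise the list is empty.

Suppose the audit is valid and $e$ exists. Then $e\geq 1$. Moreover $R_e\neq P_{e-1}\circ\Gamma_e$, since otherwise the test and (1) would make all earlier claims of level $e$ true. A block outside the list thus produces a false claim of level $e-1$. The least false level starts at $j$ or lower, never increases, and never reaches $0$. Hence it drops at most $j-1$ times. ♢

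We now add the announcements. Fix distinct $\nu_1,\dots,\nu_\ell\in\mathbb F_q$, and let $\mathrm{Tr}:\mathbb F_q\to\mathbb F_2$ be the trace. A *seed* is a sequence $\sigma$ of $\ell$ pairs $(z_a,u_a)\in\mathbb F_q^n\times\mathbb F_q$. It determines a curve $\gamma\in\mathbb F_q[X]^n$ of degree less than $\ell$ with $\gamma(\nu_a)=z_a$, and the string

$$\mathrm{mask}(\sigma)=\big(\mathrm{Tr}(u_aP_j(z_a))\big)_{a\le\ell}.$$

A round of a *sealed audit* consists of a header, a block $b$ and a trailer. The *header* contains $R_1,\dots,R_j$, a seed $\sigma$, and a *masked block* $\hat b\in\{0,1\}^\ell$. The *trailer* is a polynomial $g\in\mathbb F_q[X]$ of degree less than $d\ell$. The incoming claim is $(\gamma(\theta),g(\theta))$. For validity we require in addition that

$$\hat b_a=b_a+\mathrm{Tr}(u_a\,g(\nu_a))\qquad(1\le a\le\ell). \tag{2}$$

In an *honest* sealed audit the $R_e$ are as before, $g=P_j\circ\gamma$, and $\hat b=b\oplus\mathrm{mask}(\sigma)$. It is valid, and it is determined by its blocks and seeds, which may be arbitrary.

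**Lemma 3.4 (Sealed audits)** *To each round one can assign a list of at most $2dt$ blocks, depending only on its header and on the earlier rounds, so that at most $r$ rounds of a valid sealed audit have a block outside their list. A header and a trailer together have $O(tn^4\ell\log q)$ bits. Validity can be checked by a circuit of size $\ell\,(t\log q)^{O(1)}$, constructible in time polynomial in $q$.*

**Proof** Add $\hat b\oplus\mathrm{mask}(\sigma)$ to the list of Lemma 3.3. Both $g$ and $P_j\circ\gamma$ have degree less than the degree of $\theta$ over $\mathbb F_q$. A true incoming claim therefore implies $g=P_j\circ\gamma$, and then $b=\hat b\oplus\mathrm{mask}(\sigma)$ by (2). The only possible exceptions are the round with the first false incoming claim and $j-1$ later rounds.

The length is dominated by the $2jdt$ coefficients in $F$, of $d\ell\log q$ bits each. The checks take $t^{O(1)}$ operations in $F$, together with $t^{O(1)}$ interpolations and multipoint evaluations over $\mathbb F_q$ at the fixed nodes $\nu_a$. Fast polynomial arithmetic does each with $d\ell\,(\log q)^{O(1)}$ gates [7, Chapters 8–10]. The fields can be constructed deterministically in polynomial time, since the characteristic is two [20]. ♢

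We now construct the family for Theorem 2.2. Let $h\ge3$ be a constant to be chosen below, let $t=n^{3h}$, and let $q$ be the least power of two with $q\ge t^{13h^2}$. For given $\Psi$ and $j$ we define sets of words $S_0,\dots,S_h$.

A word of $S_0$ is a single one-bit letter, called a *data bit*. To form a word of $S_a$, take the complete $t$-ary tree of depth $h$ and put a word of $S_{a-1}$ at each leaf. At each inner node put a valid sealed audit whose $i$th block is the concatenation of the words at the leaves below the $i$th child. (The block length, and with it $F$, depends on the node.) Write the tree out depth first. The text of an inner node consists, for $i=1,\dots,t$, of the $i$th header, the text of the $i$th child, and the $i$th trailer. Each header and each trailer is one letter.

Headers and trailers added in forming $S_a$ enter blocks only when $S_{a+1}$ is formed. This delay keeps the words short. A word of $S_h$ contains $T:=t^{h^2}$ data bits. Let $N$ be its total number of bits.

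**Lemma 3.5** $N\le t^{h^2+3h}$ *and* $K(\mathrm{Pre}(S_h))<t^{2h+3}$.

**Proof** Let $N_a$ be the number of bits of a word in $S_a$. A round with block length $\ell$ adds at most $t^2\ell$ bits. At each of the $h$ inner depths of the tree the blocks partition the leaves. Hence

$$N_a\le t^hN_{a-1}(1+ht^2)\le t^{h+3}N_{a-1}.$$

This gives the first bound, and shows inductively that $q$ is large enough for every audit.

For the second bound we describe a guesser for $S_a$. It guesses the new headers and trailers arbitrarily. Inside a leaf it looks at the lists of the $h$ rounds on the path to that leaf. If one of them has an entry that agrees with the part of its block seen so far, it follows the first such entry. Otherwise it applies the guesser for $S_{a-1}$ to the current leaf.

The tree has at most $2t^h$ rounds. Each accounts for two letters and $2dt$ list entries, and an error made while following an entry eliminates that entry. The guesser for $S_{a-1}$ is used only at leaves for which all $h$ blocks on the path lie outside their lists. By Lemma 3.4 there are at most $r^h\le t/2$ such leaves. Thus

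$$E(S_a)\le r^hE(S_{a-1})+2t^h(2+2dt)\le \tfrac t2E(S_{a-1})+t^{h+2}.$$

Since $E(S_0)=1$, induction gives $E(S_a)\le t^{h+2+a}$. Now apply Lemma 3.2. ♢

Let $C_{\Psi,j}$ be a circuit for $\mathrm{Pre}(S_h)$, padded by Lemma 3.1 to dimension exactly $t^{2h+3}$. An index names either a subset of the padding points or a pair $(W,a)$. In the latter case the concept is $\mathrm{pre}_a(W)$ if all audits in $W$ are valid, and is empty otherwise. A prefix is coded by its number of letters and its bits, filled up with zeros.

The masked blocks are disjoint parts of $W$, so all block lengths add up to at most $N$. By Lemma 3.4, and since $\log q\le t$,

$$|C_{\Psi,j}|\le t^{h^2+3h+\kappa}$$

for a constant $\kappa$ independent of $h$. The circuit can be built in time polynomial in $n$. We record $\Psi$, $n$ and $j$ in idle gates, so that the family $\mathcal F$ of these circuits has known dimension.

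Choose $h$ so large that

$$c(2h+4)+(1-\varepsilon)(h^2+3h+\kappa)\le h^2-1 .$$

A learner $L$ as in Theorem 2.2 then makes at most $T/4$ mistakes on $C_{\Psi,j}$ for all large $n$.

**Lemma 3.6 (Unmasking)** *Given the ability to evaluate $P_0,\dots,P_j$ on $\mathbb F_q^n$, one can sample in polynomial time a polynomial size circuit $B$, with one $L$-gate and no other oracle gates, such that*

$$\Pr_{B,z,u}\big[B(z,u)=\mathrm{Tr}(uP_j(z))\big]\ge\frac12+\frac1{4N},$$

*where $z\in\mathbb F_q^n$ and $u\in\mathbb F_q$ are uniform.*

**Proof** We can also evaluate these polynomials on each $F^n$. Write the argument as $\gamma(\theta)$ for a curve $\gamma$ over $\mathbb F_q$ of degree less than $d\ell$, and interpolate $P_e\circ\gamma$ from $d^2\ell\le q$ values. The honest polynomials $R_e$ are then found by interpolation as well. So we can sample a word $W\in S_h$ with independent uniform data bits and seeds in which all audits are honest.

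Let the target concept be the set of all nonempty prefixes of $W$. For each position $p$ of a data bit, in order, present the point $W_{<p}1$, where $W_{<p}$ is the prefix before $p$. Its label is the bit $W_p$. The point and the history are functions of $W_{<p}$, so the prediction is a function $G(W_{<p})$ computed with one query. The same rule defines $G$ on arbitrary prefixes of this format. For uniform $p$,

$$\Pr[G(W_{<p})=W_p]\ge 3/4 .$$

Call a round *open* if its header precedes $p$ and its trailer follows $p$. The open rounds are nested. Two facts follow from the definition of an honest word.

- Apart from the seeds and masked blocks of the open rounds, $W_{<p}$ is determined by the data bits before $p$ and the seeds of the rounds that end before $p$. This is because the polynomials in a header depend only on earlier rounds of the same audit.
- The block of a round is determined by the data bits and seeds strictly between its header and its trailer.

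List the bits of the masked blocks of the open rounds in order of occurrence, so that outer rounds come first. Their number $m\le N$ does not depend on $p$. Let $\pi_i$ be the probability that $G$ returns $W_p$ after the first $i$ of these bits have been replaced by fresh random bits. Then $\pi_0\ge3/4$. By the first fact, the prefix is independent of $W_p$ once all $m$ bits are replaced, so $\pi_m=1/2$.

The $i$th bit has the form $b_a+\mathrm{Tr}(u_aP_j(z_a))$, for a pair $(z_a,u_a)$ in the seed of an open round. By the two facts, the only parts of $W_{<p}$ that depend on this pair are the pair itself, the $i$th bit, and the masked blocks of enclosing rounds. The latter lie among the first $i-1$ bits. Neither $b_a$ nor $W_p$ depends on the pair.

We can therefore apply Yao's hybrid argument [24]. Sample $W$, $p$ and a uniform $i\le m$. Replace the first $i$ bits by random bits, the last of which we call $\zeta$. Store the resulting prefix in $B$, together with $W_p$ and $b_a$. On input $(z,u)$ the circuit writes $(z,u)$ in place of $(z_a,u_a)$ and evaluates $G$. It outputs $\zeta+b_a$ if the result is $W_p$, and $\zeta+b_a+1$ otherwise.

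Fix $i$. Given that $\zeta=b_a+\mathrm{Tr}(uP_j(z))$, the result is $W_p$ with probability $\pi_{i-1}$. Given the opposite, it is $W_p$ with probability $2\pi_i-\pi_{i-1}$. Hence $B$ is correct with probability $1/2+\pi_{i-1}-\pi_i$. The average over $i$ is at least $1/2+1/(4m)$. ♢

To turn this small advantage into an algorithm we use the following reconstruction theorem.

**Lemma 3.7 (Sudan, Trevisan and Vadhan [22])** *There are a constant $c_0$ and a probabilistic algorithm which, given $d$, $\eta>c_0\sqrt{d/q}$ and an oracle $f:\mathbb F_q^n\to\mathbb F_q$, outputs a list of probabilistic oracle programs. The algorithm and the programs run in time $\mathrm{poly}(n,d,q,1/\eta)$. Suppose $P$ has total degree at most $d$ and agrees with $f$ on at least an $\eta$ fraction of inputs. Then with probability at least $1/2$ some listed program, with oracle $f$, computes $P$ on every input with probability at least $2/3$.*

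**Proof of Theorem 2.2** Given $\Psi$, we construct for $j=0,1,\dots,r$ a probabilistic program with oracle $L$ that computes $P_j$ on every point of $\mathbb F_q^n$ with error at most $2^{-n}$. For $j=0$ we evaluate the formula. Suppose we have programs for $P_0,\dots,P_{j-1}$. By (1) we can also evaluate $P_j$, so Lemma 3.6 applies.

Put $\delta=1/(8N)$ and

$$\widehat B_z(v)=\mathbb E_u\,(-1)^{B(z,u)+\mathrm{Tr}(uv)} .$$

The expectation of $\widehat B_z(P_j(z))$ over $B$ and $z$ is at least $4\delta$. With probability at least $2\delta$ over $B$, its expectation over $z$ is at least $2\delta$. In that case $\widehat B_z(P_j(z))\ge\delta$ for at least a $\delta$ fraction of all $z$.

By Parseval's identity, for each $z$ at most $\delta^{-2}$ values $v$ satisfy $\widehat B_z(v)\ge\delta$. They can be found by exhaustive search, since $q$ is polynomial in $n$. Let $f_i(z)$ be the $i$th such value, or $0$ if there is none. For a circuit $B$ as above, some $f_i$ with $i\le\delta^{-2}$ agrees with $P_j$ on at least a $\delta^3$ fraction of inputs. Also $\delta^3>c_0\sqrt{d/q}$, because $N\le t^{2h^2}$ and $q\ge t^{13h^2}$.

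Sample $n/\delta$ circuits $B$ and apply Lemma 3.7 to all their functions $f_i$. Except with probability $e^{-n}$, one of the resulting programs computes $P_j$. Amplify each program by taking the most frequent answer of $O(n)$ runs. Then compare each with $P_j$ on $4(d+1)n$ random points, and keep one that is always right. Except with probability $\mathrm{poly}(n)2^{-n}$, some program is kept, and it errs on a random point with probability at most $1/(4(d+1))$.

To compute $P_j(z)$ at an arbitrary $z$, choose $z'$ at random, run this program at $z+\nu z'$ for $d+1$ distinct nonzero $\nu$, and interpolate. The error is at most $1/4$, and repetition reduces it to $2^{-n}$.

The earlier programs were used to construct the new one, but the new one calls only $L$. Its size and running time are therefore bounded by one polynomial in $n$, independent of $j$. All $r$ stages together take polynomial time and fail with probability at most $\mathrm{poly}(n)2^{-n}$. Finally, $P_r(0)$ is the truth value of $\Psi$. ♢

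*Remark.* The padding serves only to make the dimension exactly known. Without it the same proof gives hardness for classes of VC dimension one. Indeed, two incomparable prefixes never lie in the same concept, and of two comparable prefixes the longer never occurs without the shorter.

## 4 Comparison between the reductions

A deterministic reduction cannot hide its real question among random ones. It can still exploit a learner whose ratio is below two, by making one of two outcomes too expensive.

**Proof of Theorem 2.3, part 1** Given $\Psi$, let $\Phi_0=\Psi$, let $\Phi_1$ be its negation in prenex form, and let $n$ bound both lengths. Put $t=n^3$, $\ell=t^3$ and $k=t\ell$, and let $q$ be the least admissible power of two.

For $\beta\in\{0,1\}$ consider the valid audits for $\Phi_\beta$ at level $j=r$ in which every incoming claim is $(0,1)$, which asserts that $\Phi_\beta$ is true. Write each round as one letter for its polynomials, followed by $\ell$ one-bit letters for its block. Let $Z_\beta$ be the set of these words.

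If $\Phi_\beta$ is false, at most $r$ blocks of such a word lie outside their lists, by Lemma 3.3. A guesser who follows the lists shows that $E(Z_\beta)\le r\ell+t(1+2dt)=O(k/n)$. Hence

$$K(\mathrm{Pre}(Z_\beta))=O(k\log n/n). \tag{3}$$

If $\Phi_\beta$ is true, a teacher can force at least $a-t$ mistakes on the concepts $\mathrm{pre}_a(W)$, $W\in Z_\beta$, for any $a\le k$. He uses honest polynomials. At each block bit he presents the current prefix followed by $1$, and chooses the bit so as to contradict the prediction.

A *race* is a bit string $y$ whose last symbol, the *winner*, occurs exactly $k$ times, while the other symbol occurs $\lambda(y)<k$ times. Our universe consists of $\{1,\dots,2k-1\}$ and disjoint copies $U_0,U_1$ of the universes of $\mathrm{Pre}(Z_0)$ and $\mathrm{Pre}(Z_1)$. For each race $y$ with winner $\beta$ and each $W\in Z_\beta$ there is a concept

$$\{i:y_i=1\}\ \cup\ \mathrm{pre}_{k-\lambda(y)}(W),$$

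where the second part lies in $U_\beta$. An index with invalid $W$ gives only the first part, and an index with invalid $y$ gives $\emptyset$. A circuit for this class can be built in polynomial time.

To bound the dimension, let $\Phi_\tau$ be the true formula and consider the following learner. It remembers all labels it has seen. On new points of $U_\tau$ it answers $0$, and on $U_{1-\tau}$ it uses (3). On the points $1,\dots,2k-1$ its rule depends on $\tau$.

- If $\tau=0$, it answers $0$ on new points. It errs at most once for each $1$ in $y$.
- If $\tau=1$, it answers $1$ on a new point $i$ exactly when $i\le i^*+\sqrt k$, where $i^*$ is the largest point known to be positive (initially $0$). Each wrong $0$ raises $i^*$ by more than $\sqrt k$, so there are at most $2\sqrt k$ of them. Each wrong $1$ is at a zero of $y$, or at most $\sqrt k$ places beyond the end of $y$.

Up to $O(k\log n/n)$, the number of mistakes is thus at most the number of symbols $1-\tau$ in $y$ plus the number of positive points in $U_\tau$. This sum is $\lambda(y)+(k-\lambda(y))$ if $\tau$ wins, and $k+0$ if it loses. By Lemma 3.1 we can pad the class to dimension exactly $k+\lceil k/\sqrt n\rceil$. Recording $\Psi$ and $n$ in the circuit gives a family of known dimension.

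The reduction presents $1,2,3,\dots$ to $L$ and contradicts every prediction, until the labels form a race $y$. At that point $L$ has made $k+\lambda(y)$ mistakes. If the winner were $\tau$, a teacher could force $k-\lambda(y)-t$ more. The total of $2k-t$ exceeds $\alpha(k+\lceil k/\sqrt n\rceil)$ for large $n$. So the winner is $1-\tau$, which is the truth value of $\Psi$. ♢

At ratio two, the learner can afford one budget of $K(C)$ mistakes for the queries of the reduction and a second one for everything else.

**Proof of Theorem 2.3, part 2** Call a learner *good* if it has mistake bound $2K(C)$ on $\mathcal F$. We first show that there are a polynomial time oracle machine $M$ and a finite table $\rho_0$ of answers such that some good learner extends $\rho_0$, and $M^L$ decides $A$ for every good $L$ extending $\rho_0$.

Suppose not. Go through all clocked machines in turn. For each, take a good learner that extends the current table and makes the machine err on some input, and add the answers used in that computation to the table. A violation of the mistake bound involves only finitely many answers. By compactness one good learner $L$ therefore extends all the tables. Then $A\notin\mathbf P^L$, a contradiction.

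Let $L_0$ be a good learner extending $\rho_0$, and let $m$ exceed the length of every history in $\rho_0$. Call the finitely many circuits of $\mathcal F$ that occur in $\rho_0$ *exceptional*. For these, fix the strategy that follows $L_0$ for $m$ steps and the SOA afterwards. It runs in polynomial time. It also respects the mistake bound, since after $m$ steps $L_0$ could be forced to make as many further mistakes as the SOA does.

On a given input, guess a computation of $M$ together with a table $\rho$ of answers to its queries. Require $\rho$ to agree with $\rho_0$ and with the fixed strategies. For every other queried circuit $C\in\mathcal F$, require that along every realizable history at most $K(C)$ of the answers in $\rho$ are mistakes. Only the polynomially many histories obtained by labeling a query in $\rho$ need to be examined. Realizability is in **NP** and $K(C)$ is known, so this test is in **coNP**.

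Some guess passes, namely the one that follows the SOA on the non-exceptional circuits of $\mathcal F$. Conversely, take any $\rho$ that passes. Complete $\rho\cup\rho_0$ by the fixed strategies on the exceptional circuits and by the SOA on the other circuits of $\mathcal F$. On a realizable history for a non-exceptional $C$, at most $K(C)$ mistakes come from $\rho$. At most $K(C)$ come from the SOA, whose predictions depend only on the history. The completed learner is therefore good, and the guessed computation has the correct output. This gives $\mathbf{\Sigma_2^p}$ algorithms for $A$ and for its complement. ♢

Apply both theorems to the family of Section 3. Every learner for it that makes at most twice the optimal number of mistakes is **PSPACE**-hard under randomized Turing reductions. Unless $\mathbf{PSPACE}=\mathbf{\Sigma_2^p}$, some such learner is not hard under deterministic ones.

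The last proof needs the dimension to be known. We leave open whether a deterministic reduction can get past the ratio two by asking about circuits whose dimension it cannot compute.
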